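\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ed}{\,\mathrm{d}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[Error estimates for optimal transport with finite volumes]
{A short proof of the error estimates for optimal transport with finite volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Natale and Todeschi obtained convergence rates for the cost and for the
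potential in Two-Point Flux Approximation (TPFA) discretizations of the
Benamou--Brenier problem on nested meshes. We give a short, self-contained
proof of their estimates. One inequality, valid for every discrete path, and
one explicit competitor replace the discrete dual problem, the discrete
elliptic estimate and the separate computation for the potential. The argument
needs fewer regularity assumptions, and it covers the harmonic reconstruction
of the density as well as the linear one.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Optimal transport compares two distributions of mass through the least effort
needed to move one onto the other. For the quadratic cost, Benamou and Brenier
\cite{BB} recast this as a convex problem for a curve of densities subject to a
conservation law. Finite volumes are well suited to such a constraint. Their
error analysis is less routine, because the functional is not strictly convex.

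In this note we give a simpler proof of the two convergence theorems of Natale
and Todeschi \cite[Theorems 3.4 and 3.5]{NT}. For regular positive solutions,
these theorems bound the error on the squared distance, and the squared error
on the gradient of the potential, by $C(h+\tau+\eta)$. Here $h$ is the mesh
size, $\tau$ is the time step and $\eta$ measures the anisotropy of the mesh.

\subsection{Dynamical formulation}

Let $\Omega\subset\mathbb{R}^d$ be compact and convex, and let $\rho^{in},\rho^f$
be non-negative densities on $\Omega$ of equal mass. We normalize this mass to
one, since the quantities to be estimated are homogeneous of degree one in the
densities. The squared Wasserstein distance $W_2^2=W_2^2(\rho^{in},\rho^f)$ is
the least value of $\int_0^1\!\int_\Omega\rho|v|^2$ over the curves $\rho$
joining $\rho^{in}$ to $\rho^f$ that are transported in $\Omega$ by a velocity
field $v$. An optimal potential $\phi$ for the dual problem and the associated
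interpolation $\rho$ satisfy the classical conditions \cite{BB,San}
\begin{gather}
\partial_t\rho+\dv(\rho\nabla\phi)=0,\quad
\rho\nabla\phi\cdot n_{\partial\Omega}=0,\quad
\rho(0,\cdot)=\rho^{in},\quad \rho(1,\cdot)=\rho^f,\label{eq:ce}\\
\partial_t\phi+\tfrac12|\nabla\phi|^2\le0,\label{eq:hj}\\
\frac{W_2^2}{2}=\frac12\int_0^1\!\!\int_\Omega\rho|\nabla\phi|^2
=\int_\Omega\phi(1,\cdot)\rho^f-\int_\Omega\phi(0,\cdot)\rho^{in}.\label{eq:value}
\end{gather}
We use nothing else from the theory of optimal transport.

\subsection{Discretization}

Erbar, Rumpf, Schmitzer and Simon \cite{ERSS} discretized in time the dynamical
transport problem on a graph. Gladbach, Kopfer and Maas \cite{GKM} studied the
limit in space on TPFA meshes, and identified the isotropy condition under which
it is $W_2$. Lavenant \cite{Lav} then proved convergence of the fully discrete
scheme for arbitrary data, without a rate. Carrillo, Craig, Wang and Wei
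\cite{CCWW} treated finite differences for smooth positive solutions. The scheme
of \cite{NT} contains the one of \cite{Lav}, and allows fluxes and potentials to
live on a finer mesh than the density. Later, Ishida and Lavenant \cite{IL}
obtained a rate $\sqrt h$ for the cost with arbitrary data, but for a different
scheme, on the torus.

\subsection{Error estimates}

The proof in \cite{NT}, which is the only one we know, has three parts. The
lower bound on the cost uses a discrete dual problem, for which the sampled
potential has to be made feasible. The upper bound solves a weighted discrete
elliptic problem at each time step, and requires an $H^1$ error estimate for it,
based on a discrete Poincar\'e inequality. The potential is handled by a third
computation, the expansion of a modulated energy.

Here two steps suffice. Firstly, we differentiate the integral of $\phi$ along
an \emph{arbitrary} discrete path and complete a square. The resulting
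inequality contains both the lower bound and the error on the potential.
Secondly, we observe that a competitor for the upper bound need not be a discrete
gradient. We take the averages of $\rho\nabla\phi$ on the faces, and correct them
inside each coarse cell by an explicit flux of size $O(h)$. When the two meshes
coincide, no correction is needed.

The ingredients have precedents. Completing the square is the modulated energy,
or duality gap, argument of \cite{NT} and \cite[Section 5]{IL}. Face averages
are the standard way to sample a momentum (see \cite{Lav}), and they appear in
\cite{NT} as an auxiliary quantity in the elliptic estimate. The use of isotropy
in lemma \ref{lem:iso} follows \cite{GKM} and \cite[Lemma 3.1]{NT}. Correctors
for discrete continuity equations are common in homogenization \cite{GKMP}. The
one in lemma \ref{lem:flux} is a discrete relative of Bogovski\u{\i}'s formula
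\cite{Bog}, and it counts segments crossing a face as in the proofs of
Poincar\'e inequalities in \cite{EGH}. All the steps are proved below.

\subsection{Structure of the paper}

Section \ref{sec:scheme} recalls the scheme. Section \ref{sec:convergence}
contains the two theorems and their proofs, and section \ref{sec:perspectives}
lists some questions that the argument leaves open.

\section{Finite volume discretization}\label{sec:scheme}

\subsection{The discretization of $\Omega$}

From now on $\Omega$ is a convex polytope. We use a fine mesh $\Tc$ and a coarse
mesh $\Tc'$, possibly equal, which are admissible in the sense of
\cite[Definition 9.1]{EGH}. Their cells are open convex polytopes, and each
$K\in\Tc$ is contained in a cell of $\Tc'$.

A fine cell $K$ has volume $m_K$, a center $x_K\in\Omega$ and a set $\Sigma_K$ of
internal faces. The set of all internal faces of $\Tc$ is $\Sigma$. A face
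$\sigma=K|L$ has area $m_\sigma$ and unit normal $n_{K,\sigma}$ pointing out of
$K$, and admissibility gives
\[
x_L-x_K=d_\sigma n_{K,\sigma},\qquad d_\sigma>0.
\]
Let $d_{K,\sigma}$ be the distance from $x_K$ to the midpoint of $\sigma$, so
that $d_{K,\sigma}+d_{L,\sigma}\ge d_\sigma$.

\subsection{Discrete spaces and operators}

We regard $\mathbb{R}^{\Tc'}$ as the subspace of those $a\in\mathbb{R}^\Tc$ that
are constant on each coarse cell. A \emph{flux} is a family $U=(U_{K,\sigma})$
with $U_{K,\sigma}=-U_{L,\sigma}$ for $\sigma=K|L\in\Sigma$. We write $U_\sigma$
in expressions that do not depend on the side chosen. The operators
\[
\dv_KU=\frac1{m_K}\sum_{\sigma\in\Sigma_K}m_\sigma U_{K,\sigma},\qquad
(\nabla_\Sigma a)_{K,\sigma}=\frac{a_L-a_K}{d_\sigma}
\]
satisfy the summation by parts formula
\begin{equation}\label{eq:sbp}
-\sum_{K\in\Tc}m_Ka_K\dv_KU=\sum_{\sigma\in\Sigma}m_\sigma d_\sigma
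U_\sigma(\nabla_\Sigma a)_\sigma .
\end{equation}

The linear and harmonic reconstructions of a positive $a$ on $\sigma=K|L$ are
given by
\[
d_\sigma(\Lc a)_\sigma=d_{K,\sigma}a_K+d_{L,\sigma}a_L,\qquad
\frac{d_\sigma}{(\Hc a)_\sigma}=\frac{d_{K,\sigma}}{a_K}+\frac{d_{L,\sigma}}{a_L},
\]
and are extended by continuity to $a\ge0$. By Cauchy--Schwarz, the product of
the right-hand sides is at least $(d_{K,\sigma}+d_{L,\sigma})^2\ge d_\sigma^2$,
so $\Hc\le\Lc$. We fix any positively $1$-homogeneous reconstruction $\Rc$ with
$\Hc\le\Rc\le\Lc$. The theorems of \cite{NT} concern $\Rc=\Lc$.

To work one cell at a time, we set
\[
|U|_K^2=\frac1{m_K}\sum_{\sigma\in\Sigma_K}m_\sigma d_{K,\sigma}U_\sigma^2 .
\]
Regrouping the terms by cells, the inequalities $\Rc\le\Lc$ and $\Rc\ge\Hc$ give
respectively
\begin{alignat}{2}
\sum_{\sigma\in\Sigma}m_\sigma d_\sigma(\Rc a)_\sigma U_\sigma^2
&\le\sum_{K\in\Tc}m_Ka_K|U|_K^2&\qquad&\text{for }a\ge0,\label{eq:lin}\\
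\sum_{\sigma\in\Sigma}m_\sigma d_\sigma\frac{U_\sigma^2}{(\Rc a)_\sigma}
&\le\sum_{K\in\Tc}m_K\frac{|U|_K^2}{a_K}&&\text{for }a>0.\label{eq:harm}
\end{alignat}

\subsection{Discrete problem}

Let $\tau=1/(N+1)$, $t^k=k\tau$ and $I_k=[t^{k-1},t^k]$. Sums over $k$ run from
$1$ to $N+1$. Let $\Pi_{\Tc'}$ denote averaging on the coarse cells. A
\emph{discrete path} $(r,F)$ consists of non-negative densities
$r^0,\dots,r^{N+1}\in\mathbb{R}^{\Tc'}$ and fluxes $F^1,\dots,F^{N+1}$ such that
\begin{equation}\label{eq:dce}
\frac{r_K^k-r_K^{k-1}}{\tau}+\dv_KF^k=0\quad(K\in\Tc),\qquad
r^0=\Pi_{\Tc'}\rho^{in},\quad r^{N+1}=\Pi_{\Tc'}\rho^f .
\end{equation}
In particular each $r^k$ has mass one. With $\bar r^k=(r^k+r^{k-1})/2$, the
action and the discrete distance are
\[
\Bc(r,F)=\sum_k\tau\sum_{\sigma\in\Sigma}m_\sigma d_\sigma
\frac{(F^k_\sigma)^2}{2(\Rc\bar r^k)_\sigma},\qquad
W_{N,\Tc}^2=2\inf_{(r,F)}\Bc(r,F),
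\]
where $0/0=0$ and $c/0=+\infty$ for $c>0$.

A path has finite action exactly when it has a \emph{velocity}, that is, a
sequence of fluxes $V$ with $F^k_{K,\sigma}=(\Rc\bar r^k)_\sigma V^k_{K,\sigma}$.
In that case $2\Bc(r,F)=\|V\|_r^2$, where $\|\cdot\|_r$ is the semi-norm of
\[
\langle U,V\rangle_r=\sum_k\tau\sum_{\sigma\in\Sigma}m_\sigma d_\sigma
(\Rc\bar r^k)_\sigma U^k_\sigma V^k_\sigma .
\]
A \emph{discrete solution} is a pair $(\tilde r,\tilde\phi)$, with
$\tilde\phi^k\in\mathbb{R}^\Tc$, such that $\tilde r$ and the velocity
$\nabla_\Sigma\tilde\phi$ form a minimizing path. The solutions of the discrete
optimality system of \cite[Section 2.3]{NT} are of this form.

\section{Convergence to the continuous problem}\label{sec:convergence}

Let $h$ be the largest diameter of a coarse cell. We assume that there are
$\zeta>0$ and $\eta\ge0$ such that, for all $K\in\Tc$,
\begin{gather}
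\operatorname{dist}(x_K,K)\le\zeta\diam(K),\label{eq:reg}\\
\sum_{\sigma\in\Sigma_K}m_\sigma d_{K,\sigma}\,n_{K,\sigma}\otimes n_{K,\sigma}
\le(1+\eta)\,m_K\,\mathrm{Id}.\label{eq:iso}
\end{gather}
These are conditions (3.3) and (3.4) of \cite{NT}, where $\eta$ is called
$\eta_h$. By \eqref{eq:reg}, $|x-x_K|\le(1+\zeta)h$ for $x\in\overline K$, and
hence $d_\sigma\le2(1+\zeta)h$.

The estimates in \cite{NT} are written with the size of the fine mesh, and their
proof tacitly takes the two sizes to be comparable. This cannot be dispensed
with: if $\Tc'$ has a single cell, then $W_{N,\Tc}=0$ however fine $\Tc$ is.
For comparable sizes, our choice of $h$ only changes the constants. In the two
constructions of \cite{NT} (equal meshes, or acute triangles cut into three
quadrilaterals at the midpoints of their edges) the ratio is at most $2$.

Throughout, we write
\[
e=h+\tau+\eta,\qquad
(\overline\Pi_\Tc\phi)^k_K=\frac1\tau\int_{I_k}\phi(t,x_K)\ed t,
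\]
and constants may depend on $d$ without mention. The first lemma is the only
place where isotropy is used.

\begin{lemma}\label{lem:iso}
Let $K\in\Tc$, let $\xi\in\mathbb{R}^d$ with $|\xi|\le A$, and let $U$ be a flux
with $|U_{K,\sigma}|\le A$ and $|U_{K,\sigma}-\xi\cdot n_{K,\sigma}|\le\delta$ for
all $\sigma\in\Sigma_K$. Then
\[
|U|_K^2\le|\xi|^2+C(\delta+\eta),
\]
where $C$ depends only on $A$.
\end{lemma}

\begin{proof}
We may assume $\delta\le2A$. We have
$U_\sigma^2\le(\xi\cdot n_{K,\sigma})^2+2A\delta$. Testing \eqref{eq:iso} with
$\xi$ for the first term, and taking its trace for the second, we get
$|U|_K^2\le(1+\eta)(|\xi|^2+2dA\delta)$.
\end{proof}

The second lemma redistributes mass inside the coarse cells. It is only needed
when $\Tc\ne\Tc'$.

\begin{lemma}\label{lem:flux}
Let $g\in L^\infty(\Omega)$ have zero integral on each coarse cell. Then there is
a flux $E$ such that $m_K\dv_KE=\int_Kg$ for all $K\in\Tc$, and
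$|E_\sigma|\le2^{d+1}h\|g\|_\infty$ for all $\sigma\in\Sigma$.
\end{lemma}

\begin{proof}
Set $E=0$ on the faces that separate different coarse cells, and fix $D\in\Tc'$.
For $x,y\in D$, let $\chi_{K,\sigma}(x,y)$ be $1$ if the segment from $x$ to $y$
leaves $K$ through $\sigma$, $-1$ if it enters $K$ through $\sigma$, and $0$
otherwise. The segment stays in $D$, and for almost every $(x,y)$ it crosses
faces only transversally and away from their relative boundaries. For such pairs
$\chi$ is a flux carried by the faces inside $D$, and
$\sum_{\sigma\in\Sigma_K}\chi_{K,\sigma}(x,y)=\mathbf 1_K(x)-\mathbf 1_K(y)$.
On these faces define
\[
E_{K,\sigma}=\frac1{m_\sigma|D|}\int_D\!\int_Dg(x)\,\chi_{K,\sigma}(x,y)\ed x\ed y .
\]
Since $\int_Dg=0$, we obtain $m_K\dv_KE=\int_Kg$ for $K\subset D$.

For $y\in D$, the pyramid $P_y$ with apex $y$ and base $\sigma$ has volume at
most $hm_\sigma$. If $[x,y]$ meets $\sigma$, then $(x+y)/2$ belongs to $P_y$ or to
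$P_x$. For fixed $y$, the set of $x$ with $(x+y)/2\in P_y$ has volume $2^d|P_y|$.
By symmetry, $\chi_{K,\sigma}$ is therefore supported in a set of measure at most
$2^{d+1}hm_\sigma|D|$, which gives the bound.
\end{proof}

The next inequality says that every discrete path pays, up to $Ce$, the
continuous cost plus the squared error on its velocity.

\begin{proposition}\label{prop:main}
Let $\phi\in C^{1,1}([0,1]\times\Omega)$ be an optimal potential. There is a
constant $C$, depending only on $\phi$ and $\zeta$, such that every discrete path
$(r,F)$ with a velocity $V$ satisfies
\begin{equation}\label{eq:main}
W_2^2+\|V-\nabla_\Sigma\overline\Pi_\Tc\phi\|_r^2\le2\Bc(r,F)+Ce .
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi=\overline\Pi_\Tc\phi$ and $U=\nabla_\Sigma\psi$. For $\sigma=K|L$, the
number $U^k_{K,\sigma}$ is the average of $\nabla\phi\cdot n_{K,\sigma}$ over
$I_k\times[x_K,x_L]$. Thus it is bounded by $\|\nabla\phi\|_\infty$, and it differs
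from $\nabla\phi(t,x_K)\cdot n_{K,\sigma}$ by at most $C(h+\tau)$ for every
$t\in I_k$. By \eqref{eq:hj} and lemma \ref{lem:iso},
\begin{equation}\label{eq:dhj}
\partial_t\phi(t,x_K)\le-\tfrac12|\nabla\phi(t,x_K)|^2
\le-\tfrac12|U^k|_K^2+Ce,\qquad t\in I_k .
\end{equation}

Let $r(t)$ be the piecewise affine interpolation of the densities $r^k$. On $I_k$
it is non-negative, its time average is $\bar r^k$, and $r_K'=-\dv_KF^k$. Set
\[
J(t)=\sum_{K\in\Tc}m_K\,r_K(t)\,\phi(t,x_K).
\]
Integrating $J'$ and using \eqref{eq:dhj}, and then \eqref{eq:sbp} and
\eqref{eq:lin}, we find
\begin{align*}
J(1)-J(0)&\le\sum_k\tau\sum_{K\in\Tc}m_K
\Big(-\psi^k_K\dv_KF^k-\tfrac12\bar r^k_K|U^k|_K^2\Big)+Ce\\
&\le\langle V,U\rangle_r-\tfrac12\|U\|_r^2+Ce
=\Bc(r,F)-\tfrac12\|V-U\|_r^2+Ce .
\end{align*}

On the other hand, for each coarse cell $D$, the non-negative measures
$\rho^f\mathbf 1_D$ and $\sum_{K\subset D}m_Kr_K^{N+1}\delta_{x_K}$ have the same
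mass, and any point in the support of one is within $(1+\zeta)h$ of any point in
the support of the other. Hence $|J(1)-\int_\Omega\phi(1,\cdot)\rho^f|\le Ch$, and
similarly at $t=0$. By \eqref{eq:value}, $J(1)-J(0)\ge W_2^2/2-Ch$, and
\eqref{eq:main} follows.
\end{proof}

We can now prove the two theorems. In both, $\phi$ is an optimal potential from
$\rho^{in}$ to $\rho^f$ and $\rho$ is the associated interpolation.

\begin{theorem}[Convergence of the action]\label{th:action}
Assume \eqref{eq:reg} and \eqref{eq:iso}.
\begin{enumerate}
\item If $\phi\in C^{1,1}([0,1]\times\Omega)$, then
\[
W_{N,\Tc}^2\ge W_2^2-C(h+\tau+\eta),
\]
where $C$ depends only on $\phi$ and $\zeta$.
\item If $\phi\in L^\infty([0,1],C^{1,1}(\Omega))$,
$\rho\in L^\infty([0,1],C^{0,1}(\Omega))$ and $\rho\ge\varepsilon>0$, then
\[
W_{N,\Tc}^2\le W_2^2+C(h+\tau+\eta),
\]
where $C$ depends only on $\rho$, $\phi$, $\varepsilon$, $\zeta$ and $\Omega$.
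\end{enumerate}
\end{theorem}

\begin{proof}
For (1), drop the squared semi-norm in \eqref{eq:main} and take the infimum over
the paths of finite action.

For (2), note that $\rho\nabla\phi$ is Lipschitz in space, uniformly in time. By
\eqref{eq:ce}, $\partial_t\rho$ is then bounded, so $\rho$ is Lipschitz on
$[0,1]\times\Omega$. Define
\[
r^k=\Pi_{\Tc'}\rho(t^k,\cdot),\qquad
u^k=\frac{\rho(t^k,\cdot)-\rho(t^{k-1},\cdot)}{\tau},\qquad
G^k_{K,\sigma}=\frac1{\tau m_\sigma}\int_{I_k}\!\int_\sigma
\rho\nabla\phi\cdot n_{K,\sigma}.
\]
Integrating \eqref{eq:ce} over $I_k\times K$ gives $m_K\dv_KG^k=-\int_Ku^k$. Let
$E^k$ be the flux provided by lemma \ref{lem:flux} for $g=u^k-\Pi_{\Tc'}u^k$, and
let $F=G+E$. Then
\[
\dv_KF^k=-(\Pi_{\Tc'}u^k)_K=-\frac{r_K^k-r_K^{k-1}}{\tau},
\]
so $(r,F)$ is a discrete path. Moreover $|E^k_\sigma|\le Ch$, because
$\|g\|_\infty\le2\|\partial_t\rho\|_\infty$.

For $x\in\overline K$ and almost every $t\in I_k$, we have
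\begin{equation}\label{eq:freeze}
|\rho(t,x)-\bar r^k_K|+|\nabla\phi(t,x)-\nabla\phi(t,x_K)|\le C(h+\tau).
\end{equation}
Let $\xi^k_K$ be the average of $\nabla\phi(\cdot,x_K)$ over $I_k$. Inserting
\eqref{eq:freeze} in the definition of $G$, and using $\bar r^k_K\ge\varepsilon$,
we get
\[
\Big|\frac{F^k_{K,\sigma}}{\bar r^k_K}-\xi^k_K\cdot n_{K,\sigma}\Big|\le C(h+\tau),
\qquad\sigma\in\Sigma_K .
\]
As $h\le\diam(\Omega)$, these quotients are uniformly bounded, and lemma
\ref{lem:iso} gives $|F^k|_K^2\le(\bar r^k_K)^2(|\xi^k_K|^2+Ce)$. By
\eqref{eq:harm}, Jensen's inequality and \eqref{eq:freeze}, in this order,
\begin{align*}
W_{N,\Tc}^2\le2\Bc(r,F)
&\le\sum_k\tau\sum_{K\in\Tc}m_K\bar r^k_K|\xi^k_K|^2+Ce\\
&\le\sum_k\sum_{K\in\Tc}\int_{I_k}\!\int_K\bar r^k_K|\nabla\phi(t,x_K)|^2\ed x\ed t+Ce
\le\int_0^1\!\!\int_\Omega\rho|\nabla\phi|^2+Ce .
\end{align*}
The last integral equals $W_2^2$ by \eqref{eq:value}.
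\end{proof}

\begin{theorem}[Convergence of the potential]\label{th:potential}
Assume \eqref{eq:reg} and \eqref{eq:iso}. If $\phi\in C^{1,1}([0,1]\times\Omega)$,
$\rho\in L^\infty([0,1],C^{0,1}(\Omega))$ and $\rho\ge\varepsilon>0$, then every
discrete solution $(\tilde r,\tilde\phi)$ satisfies
\[
\|\nabla_\Sigma\tilde\phi-\nabla_\Sigma\overline\Pi_\Tc\phi\|_{\tilde r}^2
\le C(h+\tau+\eta),
\]
where $C$ depends only on $\rho$, $\phi$, $\varepsilon$, $\zeta$ and $\Omega$.
\end{theorem}

\begin{proof}
By \eqref{eq:main} with $V=\nabla_\Sigma\tilde\phi$, the left-hand side is at most
$W_{N,\Tc}^2-W_2^2+Ce$. Now apply theorem \ref{th:action}(2).
\end{proof}

\begin{remark}
For $\Rc=\Lc$, theorems \ref{th:action} and \ref{th:potential} contain Theorems
3.4 and 3.5 of \cite{NT}. Two hypotheses made there have not been used, namely
$\partial_t\rho\in L^\infty([0,1],C^{0,1}(\Omega))$ and the two-sided comparison of
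$d_\sigma$ with $\diam(K)$. The choice $\Rc=\Hc$, which \cite{NT} tests
numerically but excludes from the convergence analysis, is covered as well.
\end{remark}

\section{Perspectives}\label{sec:perspectives}

The proof shows where each limitation of the estimates comes from.
\begin{enumerate}
\item The lower bound on $\rho$ serves only to divide by $\bar r^k_K$ when
estimating the competitor. Proposition \ref{prop:main} holds without it. Thus,
for $\phi\in C^{1,1}([0,1]\times\Omega)$, any upper bound on the cost for
densities that may vanish would at once give a bound on the potential.
\item The square in \eqref{eq:main} involves the discrete density only as a
weight. A rate for the density itself requires another idea, in line with the
oscillations reported in \cite{NT}.
\item Theorem \ref{th:potential} gives order $1/2$ for the gradient of the
potential, and the rates observed in \cite{NT} are higher. By \eqref{eq:main},
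an improvement along these lines would need sharper consistency errors both in
proposition \ref{prop:main} and for the competitor.
\end{enumerate}

\end{document}
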